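\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathsf f}
\newcommand{\uu}{\mathbf u}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\hf}{\tfrac12}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Mean-Variance Controls with a Hidden Markov Chain:\\
First-Order Approximation under Convex Constraints\\
and an Error Expansion under Polyhedral Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
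Yang, Yin, and Zhang used the Wonham filter to pose a completely observed mean-variance problem, and proved that a Markov chain approximation of its value converges. This paper determines the error of a related approximation. We assume that the control set is closed and convex, the filtered volatility matrix is invertible, and the coefficients are Lipschitz in time. The diffusion may vanish, and the value function need not be twice differentiable. With $m$ regimes, each state of our chain has at most $9(m+1)$ successors. For mesh $h_1$ and time step $h_2$, the error is $O(h_2+h_1^2/h_2)$ at every initial state, and neither term can be improved. If the control set is a polyhedron, the coefficients are $C^1$ in time, and $h_1=o(h_2)$, then the error equals $h_2\mathcal E+o(h_2)$ with a coefficient $\mathcal E$ that we identify. Richardson extrapolation then converges faster than first order.

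\para{Key Words.} Mean-variance control, Wonham filter, Markov chain approximation, rate of convergence, error expansion.
\end{abstract}

\section{Introduction}
Allocating flow among the nodes of a network, or wealth among assets, often amounts to minimizing a terminal variance for a prescribed terminal mean. The environment may switch among several regimes that are seen only through noise. Yang, Yin, and Zhang \cite{YYZ} modeled this situation by a controlled diffusion whose coefficients depend on the Wonham filter \cite{Wo}. Their main theorem \cite[Theorem 5.2]{YYZ} says that the values of a Markov chain approximation converge to the value of the filtered problem. It rests on the weak convergence method of \cite{KD} and gives no rate.

Continuous-time mean-variance problems were solved by linear-quadratic methods in \cite{ZL}, and with observed regimes in \cite{ZY}. Once the control is constrained, the value function can fail to be twice differentiable \cite{LZL}, and explicit solutions are exceptional. Convergent monotone schemes for constrained problems were developed in \cite{WF,MF}.

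Rates for degenerate controlled diffusions go back to Krylov. For Lipschitz data he obtained order $1/6$ for piecewise constant policies \cite{K99}, and orders $1/4$ in time and $1/2$ in space for finite differences \cite{K05}. Jakobsen, Picarelli, and Reisinger \cite{JPR} raised the first exponent to $1/4$. The same order is known for the semi-Lagrangian schemes of \cite{CF,DJ}, and it appears in the recent work \cite{JM}. For linear-convex problems with uncontrolled volatility, \cite{RSZ} gives order $1/2$ for values and $1/4$ for controls. Closest to this paper is the work of Picarelli and Reisinger \cite{PR} on chains built from $M$ Gauss--Hermite nodes. They proved order $(M-1)/(2M)$ on one side and $1/4$ on the other. The first-order bounds in \cite{JPR,PR} assume smoothness of the exact or approximate value function. The error expansion of Talay and Tubaro \cite{TT} concerns smooth uncontrolled equations.

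We study the filtered problem of \cite{YYZ} with a closed convex control set, an invertible volatility matrix, and coefficients that are Lipschitz in time. Its Bellman equation degenerates in two ways: the filter is driven by a single noise, and the variance of the state vanishes with the control. No smoothness of the value function is assumed. The contributions are as follows.
\begin{itemize}
\item[(1)] For a three-node Gauss--Hermite chain with mesh $h_1$ and time step $h_2$, the error is $O(h_2+h_1^2/h_2)$ at every initial state (Theorem \ref{main}). The bound is sharp. It also holds for the mean square error of the controls along the chain, and for the efficient frontier at interior target means.
\item[(2)] For polyhedral constraints, coefficients that are $C^1$ in time, and $h_1=o(h_2)$, we find the leading term of the error at every initial state (Theorem \ref{exp}). Extrapolation removes it and leaves an error $o(h_2)$.
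\item[(3)] Both results rest on a regularity theorem. The optimal feedback is Lipschitz in the directions of the noise, uniformly up to the set where the diffusion vanishes (Corollary \ref{lip}).
\end{itemize}

Section \ref{s:for} states the problem and Section \ref{s:sch} constructs the chain. Section \ref{s:opt} studies the optimal feedback and the error of one step. Section \ref{s:con} proves the main theorems. Section \ref{s:ex} gives examples and closing remarks.

\section{Formulation}\label{s:for}
The hidden chain has states $1,\dots,m$ and generator $Q$. A function $g$ of the chain is observed in white noise of amplitude $\sigma_0>0$. Let $\PP$ be the simplex of probability row vectors in $\R^m$, and put
\[
g_i=g(i)/\sigma_0,\qquad \bar g(p)=\sum_i g_ip^i,\qquad \gamma^i(p)=p^i(g_i-\bar g(p)).
\]
Regime $i$ has coefficients $r(t,i)\in\R$, $B(t,i)\in\R^d$, and $\sigma(t,i)\in\R^{d\times d}$. Write $r(t,p)=\sum_ip^ir(t,i)$, define $B(t,p)$ and $\sigma(t,p)$ likewise, and let $A=\sigma\sigma^\top$. The filtered system of \cite{YYZ} is
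\begin{equation}\label{sys}
\begin{aligned}
dx&=[r(t,p)x+B(t,p)\cdot u]\,dt+\sigma(t,p)^\top u\cdot dw_1,\\
dp&=pQ\,dt+\gamma(p)\,dw_2,
\end{aligned}
\end{equation}
where $w_1$ and $w_2$ are independent Brownian motions of dimensions $d$ and $1$. Admissible controls are square integrable, take values in a set $\U\subset\R^d$, and are progressively measurable for the Brownian increments after the initial time. For a target mean $\kappa$, a multiplier $\lambda$, and an initial point $z=(t,x,p)$, the value is
\begin{equation}\label{val}
V(z)=\inf_u E_z^u\,(x(T)+\lambda-\kappa)^2-\lambda^2 .
\end{equation}
The following conditions hold throughout.
\begin{itemize}
\item[(H1)] $r(\cdot,i)$, $B(\cdot,i)$, and $\sigma(\cdot,i)$ are Lipschitz on $[0,T]$.
\item[(H2)] $A(t,p)\ge a_*I$ on $[0,T]\times\PP$ for some $a_*>0$.
\item[(H3)] $\U$ is nonempty, closed, and convex.
\end{itemize}

\begin{rem}\rm
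In \cite{YYZ}, $\U$ is compact, the drift is assumed bounded, and $\sigma^\top u$ is assumed positive, which excludes $0\in\U$. We need none of these, but we require (H1)--(H3), which \cite{YYZ} does not. As there, the object approximated is \eqref{val}. Replacing the hidden coefficients by their conditional means is a modeling step, and we do not claim that it preserves the variance of the unfiltered system.
\end{rem}

Positive constants $c,C$ depend only on the data, on a bound for $|\lambda|+|\kappa|$, and, in statements about the chain, on the number $L$ below. The letter $K$ denotes a quantity of the form $C(1+|x|)^C$, where $x$ belongs to the point under discussion (we take the larger $|x|$ if there are two points). All three may change from line to line. We write $\nabla V=(V_x,\nabla_pV)$, with $\nabla_pV$ tangent to $\PP$, and
\[
\operatorname{dist}(z,z')=|t-t'|^{1/2}+|x-x'|+|p-p'|.
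\]

\section{Discrete-time Approximation Scheme}\label{s:sch}
For the filter we use a normalized variant of the logarithmic step in \cite{YYZ}. For $0\le s\le T$ and $y\in\R$, let $P(s,y;p)\in\PP$ have coordinates proportional to
\[
(pe^{sQ})^i\exp\{(g_i-\bar g(p))y-\hf(g_i-\bar g(p))^2s\}.
\]
Each derivative of $P$ in $(s,y)$ is bounded by $Ce^{C|y|}$. Put $k(s,y)=PQ-P_s-\hf P_{yy}$. Direct calculation gives $P(0,0;p)=p$ and
\begin{equation}\label{P}
P_y=\gamma(P),\qquad k(0,0)=0,\qquad P(0,y';P(0,y;p))=P(0,y+y';p).
\end{equation}
Let $p_\delta$ be the filter started from $P(s,y)$ and run for time $\delta$ with Brownian motion $W^2$. By It\^o's formula, $P(s+\delta,y+W^2_\delta)$ solves the same equation with the extra drift $-k$. By Gronwall's inequality their difference is $O(\delta)$ in every $L^j$. Inserting this bound in the equation for the difference yields
\begin{equation}\label{pP}
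\|p_\delta-P(s+\delta,y+W^2_\delta)-\delta k(s,y)\|_{L^j}\le C_je^{C|y|}\delta^{3/2}.
\end{equation}

For $z=(t,x,p)$ and $u\in\U$ define
\begin{equation}\label{Pi}
\Pi^u_z(s,\zeta,y)=\big(t+s,\ x+(rx+B\cdot u)s+\sqrt{u\cdot Au}\,\zeta,\ P(s,y;p)\big),
\end{equation}
with the coefficients evaluated at $(t,p)$. Let $\eta=(\eta_1,\eta_2)$ have independent coordinates, equal to $0$ with probability $2/3$ and to $\pm\sqrt3$ with probability $1/6$ each. Its moments up to order five are those of a standard normal vector. In the $x$ variable this is the three-node rule of \cite{PR}.

Let $1/h_1$ and $N=T/h_2$ be integers, with $h_1^2\le h_2\le1$. To round $(x,p)$ to the grid of mesh $h_1$, take $\vartheta$ uniform on $[0,1)$. Apply the map $a\mapsto h_1\lfloor a/h_1+\vartheta\rfloor$ to $x$ and to each partial sum $p^1+\dots+p^i$. The rounded point lies in $\R\times\PP$, has mean $(x,p)$, is within $Ch_1$ of $(x,p)$, and takes at most $m+1$ values.

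The chain $Z_n=(nh_2,x_n,p_n)$ starts from any point $Z_0=(0,x,p)$. Given an adapted control $u_n$, the state $Z_{n+1}$ is the rounding of $\Pi^{u_n}_{Z_n}(h_2,\sqrt{h_2}\,\eta)$, with fresh independent copies of $\eta$ and $\vartheta$. We restrict $u_n$ to
\[
\U(x_n)=\{u\in\U:|u|\le L(1+|x_n|)\},
\]
where $L\ge L_0$ and $L_0$ is the constant in \eqref{growth} below. For compact $\U$ and large $L$ this is no restriction. The approximate value has the same terminal data as $V$ and satisfies
\begin{equation}\label{dp}
V^{h_1,h_2}(z)=\min_{u\in\U(x)}E\big[V^{h_1,h_2}(Z_{n+1})\mid Z_n=z,\ u_n=u\big].
\end{equation}
The minimum is attained, since the transition probabilities are continuous in $u$.

By \eqref{P} the chain is locally consistent. The conditional mean and covariance of an increment of $(x_n,p_n)$ equal $h_2$ times the drift and covariance of \eqref{sys}, up to $O(Kh_2^{3/2}+h_1^2)$. Moreover, $x_{n+1}-x_n$ has size at most $C\sqrt{h_2}(1+|x_n|)$, and its conditional mean has size at most $Ch_2(1+|x_n|)$. Taylor's formula and induction give, under every control,
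\begin{equation}\label{mom}
\max_{n\le N}E(1+x_n^2)^j\le C_j(1+x^2)^j,\qquad j=1,2,\dots
\end{equation}

\section{Approximation of Optimal Controls}\label{s:opt}
\subsection{The Value Function}
\begin{lem}\label{basic}
{\rm(a)} Each initial point has a unique optimal control, and it satisfies $|u(\tau)|\le C(1+|x(\tau)|)$. It remains the unique optimal control in any larger filtration for which $(w_1,w_2)$ is a Brownian motion.

{\rm(b)} There are constants $0<c_1\le2\le c_2$ such that $c_1\le V_{xx}\le c_2$ in the sense of distributions, for every $(t,p)$. Also $|V_x|\le C(1+|x|)$.

{\rm(c)} $V$ is differentiable in $(x,p)$, $|V|+|\nabla V|\le K$, and
\[
|V(t,x,p)-V(t',x,p)|\le K|t-t'|,\qquad |\nabla V(z)-\nabla V(z')|\le K\operatorname{dist}(z,z').
\]
\end{lem}

\para{Proof.} {\it Step 1: convexity.} With $\Gamma(\tau)=\exp\int_t^\tau r$, the terminal state is
\[
\Lambda_p(x,u)=\Gamma(T)\Big[x+\int_t^T\Gamma^{-1}(B\cdot u\,d\tau+\sigma^\top u\cdot dw_1)\Big].
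\]
It is linear in $(x,u)$. By (H2), the drift of $e^{C\tau}x(\tau)^2$ is at least $\hf a_*|u|^2$ when $C$ is large. Hence, for all square integrable $\R^d$-valued $u$,
\begin{equation}\label{coer}
c(x^2+\|u\|^2)\le E\Lambda_p(x,u)^2\le C(x^2+\|u\|^2),\qquad \|u\|^2=E\int_t^T|u|^2d\tau .
\end{equation}
The cost is therefore strongly convex in $(x,u)$. It has a unique minimizer in $u$, and $\|u\|\le C(1+|x|)$ for this minimizer. The function $V-cx^2$ is convex in $x$, as a partial minimum of a convex function. The function $V-Cx^2$ is an infimum of concave functions. Together with $|V|\le C(1+x^2)$, this proves (b).

In a larger filtration, replace $u(\tau)$ by its conditional expectation given the Brownian past. The new control lies in $\U$, and its terminal state is the conditional expectation of the old one given the Brownian path. By Jensen's inequality the value is unchanged. Uniqueness follows from \eqref{coer}.

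The cost is continuous in $(x,p,u)$, so the usual conditioning and pasting argument gives the dynamic programming principle. That is, $V(\tau,x(\tau),p(\tau))$ is a submartingale under every control and a martingale under the optimal one.

{\it Step 2: growth of the optimal control $u$.} Fix $\bar u\in\U$ and an interval $[\tau,\tau+\delta]$. Let $\bar x$ be the state at $\tau+\delta$ when $\bar u$ replaces $u$ on this interval. Write $E_\tau$ for conditional expectation at time $\tau$, and put
\[
Y=x(\tau+\delta)-\bar x,\qquad I^2=E_\tau\int_\tau^{\tau+\delta}|u-\bar u|^2 .
\]
By \eqref{coer}, $cI^2\le E_\tau Y^2\le CI^2$. Dynamic programming and (b) give
\[
0\ge E_\tau[V_x(\tau+\delta,\bar x,p(\tau+\delta))Y]+cI^2 .
\]
Replacing $\bar x$ by $x(\tau)$ in $V_x$ changes the expectation by at most $C(1+|x(\tau)|)\sqrt\delta I$. After this change, the factor $V_x$ is determined by the past at $\tau$ and the path of $w_2$. So is $\Gamma$, and therefore the $dw_1$ integral in $Y$ contributes nothing. The drift contributes at most $C(1+|x(\tau)|)\sqrt\delta I$. Thus $I^2\le C(1+|x(\tau)|)^2\delta$. Divide by $\delta$ and let $\delta\to0$ in $L^1(d\tau\times dP)$ to finish (a). In particular, the optimal state and control have moments of all orders, each bounded by some $K$.

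{\it Step 3: dependence on the initial point.} We use a standard perturbation argument for strongly convex programs; see \cite{BS}. Keep the control $u$ that is optimal for $(t,x,p)$. Let $J(x',p')$ be its cost from $(t,x',p')$, and put $\Xi=|x'-x|+|p'-p|$. The filter has smooth coefficients and stays in $\PP$. It is therefore twice differentiable in its initial value, and the derivatives have bounded moments of all orders in the supremum norm. By Step 2 and the H\"older and Burkholder inequalities, $J$ has two derivatives bounded by $K$, and
\[
\|\Lambda_{p'}(x',u)-\Lambda_p(x,u)\|_{L^2}\le K\Xi,\qquad
\|(\Lambda_{p'}-\Lambda_p)(0,v)\|_{L^{4/3}}\le C\Xi\|v\|.
\]
If $u+v$ is admissible, optimality gives $E[(\Lambda_p(x,u)+\lambda-\kappa)\Lambda_p(0,v)]\ge0$. Expand the square and use $\|\Lambda_p(x,u)\|_{L^4}\le K$. The cost of $u+v$ from $(t,x',p')$ is then at least $J(x',p')-K\Xi\|v\|+c\|v\|^2$. Consequently
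\[
J(x',p')-K\Xi^2\le V(t,x',p')\le J(x',p').
\]
So $V$ has a first-order expansion at $(x,p)$ with remainder at most $K\Xi^2$, and $|\nabla V|\le K$.

Using this expansion at time $t+\delta$ in the identity $V(z)=EV(t+\delta,x(t+\delta),p(t+\delta))$ proves the Lipschitz bound in time. Finally, let $\delta=\operatorname{dist}(z,z')\le1$. The first-order polynomials at $z$ and $z'$ differ by at most $K\delta^2$ on $[x-\delta,x+\delta]\times(p+\delta(\PP-p))$. This set contains a relative ball of radius $c\delta$, so the gradients differ by at most $K\delta$. \qed

For $\theta=(\beta,M)$, with $\beta\in\R^d$ and $M\ge c_1a_*I$ symmetric, define
\[
\ell(\theta,u)=\beta\cdot u+\hf u\cdot Mu,\qquad H(\theta)=\min_{u\in\U}\ell(\theta,u),
\]
and let $\uu(\theta)$ be the minimizer. If $u=\uu(\theta)$, $u'=\uu(\theta')$, and $\Xi=|\beta'-\beta+(M'-M)u|$, then
\begin{equation}\label{stab}
|u'-u|\le C\Xi,\qquad 0\le\ell(\theta',u)-H(\theta')\le\Xi|u'-u|.
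\end{equation}
Indeed, $(\beta+Mu)\cdot(u'-u)\ge0$, so
\[
0\ge\ell(\theta',u')-\ell(\theta',u)\ge-\Xi|u'-u|+c|u'-u|^2 .
\]
It follows that $H$ is $C^1$, with derivative $\ell(\cdot,\uu(\theta))$.

Write $q=V_x$. Let $\om=V_{xx}$ where this derivative exists, and $\om=2$ elsewhere. Define
\[
u^*(z)=\uu(qB,\om A),\qquad \hat u(z)=\uu(qB,2A),\qquad \nu(z)=|\hat u(z)|.
\]
Lemma \ref{basic} and \eqref{stab} give $|\hat u(z)-\hat u(z')|\le K\operatorname{dist}(z,z')$ and
\begin{equation}\label{growth}
c\nu\le|\uu(qB,aA)|\le C\nu\quad(c_1\le a\le c_2),\qquad |u^*(z)|\le L_0(1+|x|).
\end{equation}
Thus $\nu$ is a locally Lipschitz function of $(x,p)$ that measures the size of the diffusion, whatever the value of $\om$.

\subsection{Regularity in the Directions of the Noise}
Fix $z_0=(t_0,x_0,p_0)$ with $S=T-t_0>0$. A subscript $0$ marks values at $z_0$, and $u_0=u^*(z_0)$. We regard functions of $z$ as functions of $(s,\xi,y)\in[0,S]\times\R^2$ through
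\[
z=\big(t_0+s,\ x_0+r_0x_0s+\xi,\ P(s,y;p_0)\big),
\]
and write $v(s,\xi,y)=V(z)$. These coordinates follow the flow of the noise field, as in the representation of Doss \cite{Do}.

\begin{lem}\label{hjb}
Put $\Phi=(rx-r_0x_0)q+k\cdot\nabla_pV$. For almost every $(s,\xi,y)$,
\begin{equation}\label{slice}
v_s+\hf v_{yy}+H(qB,\om A)+\Phi=0.
\end{equation}
\end{lem}

\para{Proof.} By Lemma \ref{basic}, $v_s$ and the second derivatives of $v$ in $(\xi,y)$ are locally bounded. At a parabolic Lebesgue point of these derivatives, $v$ has a Taylor expansion of order one in $s$ and two in $(\xi,y)$. Indeed, its parabolic rescalings are precompact, and these derivatives are constant in every limit.

Start \eqref{sys} at such a point, with a constant or optimal control. By \eqref{pP}, the moment bounds, and the independence of $w_1$ and $w_2$, the expected change in $V$ over time $\delta$ is
\[
\delta\big(v_s+\hf v_{yy}+\Phi\big)+E\int_0^\delta\ell\big((qB,\om A),u(t_0+s+\tau)\big)\,d\tau+o(\delta).
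\]
All coefficients here are taken at the starting point. The change is nonnegative for each constant control and zero for the optimal control. These facts give the two inequalities in \eqref{slice}. \qed

Let $\QQ_R=[0,R^2)\times(-R,R)^2$. We need the following linear estimates.

\begin{lem}\label{lin}
Let $w$ be a weak solution in $\QQ_1$ of
\[
w_s+\hf w_{yy}+\partial_\xi(\hf aw_\xi+f)=0,
\]
where $M^{-1}\le a\le M$ and $|w|,|f|\le M$.

{\rm(i)} A H\"older norm of $w$ on $\overline{\QQ}_{1/2}$ and the norm of $\nabla w$ in $L^2(\QQ_{1/2})$ are bounded. The exponent and the bounds depend only on $M$.

{\rm(ii)} Suppose also that $|a-a^\circ|+|f-f^\circ|\le MR^\alpha$ on $\QQ_R$ for all $R\le1$, where $a^\circ,f^\circ$ are constants and $0<\alpha<1$. Then there is a vector $l$ such that $|l|\le C$ and $|w-w(0)-l\cdot(\xi,y)|\le CR^{1+\alpha}$ on each $\QQ_R$, with $C=C(M,\alpha)$.
\end{lem}

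\para{Proof.} Part (i) is the De Giorgi--Nash--Moser theorem together with the energy inequality \cite[Chapter III]{LSU}, with time reversed.

Part (ii) follows by Campanato's iteration \cite{Ca}. Let $\pi$ be affine in $(\xi,y)$, and put $X=\sup_{\QQ_R}|w-\pi|$ and $Y=1+|\nabla\pi|$. Then $w-\pi$ solves the equation with free term $f-f^\circ+\hf(a-a^\circ)\pi_\xi$, which is bounded by $CR^\alpha Y$. Let $\psi$ solve the homogeneous equation with coefficient $a^\circ$ in $\QQ_{R/2}$, with the parabolic boundary values of $w-\pi$. The energy inequalities bound the root mean square of $w-\pi-\psi$ by $C(R^\alpha X+R^{1+\alpha}Y)$.

Obtain $\pi'$ by adding to $\pi$ the affine part of $\psi$ at the origin. Interior estimates for $\psi$ and the local boundedness estimate for $w-\pi'$ give, for $0<\tau<1/8$,
\[
|\nabla\pi'-\nabla\pi|\le C(X/R+R^\alpha Y),\qquad
\sup_{\QQ_{\tau R}}|w-\pi'|\le C\tau^2X+C_\tau(R^\alpha X+R^{1+\alpha}Y).
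\]
Choose $\tau$ small, then a small initial radius, and iterate with $R_{j+1}=\tau R_j$. The numbers $N_j=X_j/R_j^{1+\alpha}$ satisfy
\[
N_{j+1}\le\hf N_j+CY_j,\qquad Y_{j+1}\le Y_j+CR_j^\alpha(N_j+Y_j).
\]
Both sequences are bounded because $\sum R_j^\alpha<\infty$. The affine functions therefore converge, and their limit has the stated property. \qed

The next lemma is the main step. Its cylinders are narrowed in the $\xi$ direction to match the diffusion:
\[
\CC_R=\{0\le s<R^2,\ s\le S,\ |\xi|<\nu_0R,\ |y|<R\}.
\]

\begin{lem}\label{key}
There are $\alpha\in(0,1)$ and $K_0=C(1+|x_0|)^C\ge1$ with the following property. Let $\nu_0>0$ and $0<R_0\le\min(1,\sqrt{\nu_0})/K_0$. Suppose that
\begin{equation}\label{slow}
|\uu(qB,aA)-\uu(q_0B_0,aA_0)|\le\frac{\nu_0R}{4R_0}\quad\text{on }\CC_R
\end{equation}
for all $R\le2R_0$ and $a\in[c_1,c_2]$. Then $V_{xx}$ exists on $\CC_{R_0/2}$, and for some $l$ with $|l|\le C/R_0$,
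\begin{align}
|\om-\om_0-l\cdot(\xi/\nu_0,y)|&\le C(R/R_0)^{1+\alpha}&&\text{on }\CC_R,\quad R\le R_0/2,\label{c1a}\\
|\om-\om_0|&\le CR/R_0&&\text{on }\CC_R,\quad R>0.\label{c01}
\end{align}
Whenever $\nu_0>0$, the hypotheses hold with $R_0=\min(1,\nu_0)/K$ for a suitable $K$.
\end{lem}

\para{Proof.} By \eqref{stab} and Lemma \ref{basic}, the left side of \eqref{slow} is at most $KR$. This proves the last sentence.

The function $\Phi$ is Lipschitz in $\xi$. Since $k(0,0)=0$,
\begin{equation}\label{Phi}
|\Phi_\xi-r_0q_0|=|rq-r_0q_0+(rx-r_0x_0)\om+k\cdot\partial_\xi\nabla_pV|\le KR
\end{equation}
almost everywhere on $\CC_R$, for $R\le2$. Let $\partial^\e$ be the difference quotient in $\xi$ with small step $\e$, and put $\om^\e=\partial^\e q$. Applying $\partial_\xi\partial^\e$ to \eqref{slice} gives
\[
\om^\e_s+\hf\om^\e_{yy}+\partial_\xi\big(\hf a^\e\om^\e_\xi+b^\e\om^\e+\partial^\e\Phi-r_0q_0\big)=0.
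\]
Here $a^\e$ and $b^\e$ are the averages of $\uu\cdot A\uu$ and $B\cdot\uu$ along the segment joining the values of $(q,\om)$ at $\xi$ and $\xi+\e$. Each first coordinate on this segment is the value of $q$ at an intermediate point. By \eqref{slow} with $a=2$, we have $\nu_0/2\le\nu\le3\nu_0/2$ on $\CC_{2R_0}$. Hence \eqref{growth} gives $c\nu_0^2\le a^\e\le C\nu_0^2$ and $|b^\e|\le C\nu_0$ on $\CC_{R_0}$.

Pass to the variables $(s/R_0^2,\ \xi/(\nu_0R_0),\ y/R_0)$. The equation takes the form in Lemma \ref{lin}, with
\[
a=a^\e/\nu_0^2,\qquad f=(R_0/\nu_0)(b^\e\om^\e+\partial^\e\Phi-r_0q_0).
\]
By \eqref{Phi}, $|f|\le CR_0+KR_0^2/\nu_0\le C$ when $K_0$ is large. The function $\om^\e$ is continuous and spatially Lipschitz, so it is a weak solution. It equals $2$ at $s=S$. If $S<R_0^2$, extend it by $2$ for $s>S$, with $a=1$ and $f=0$ there. It is then a weak solution in all of $\QQ_1$.

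By Lemma \ref{lin}(i), $\om^\e$ converges uniformly on $\overline{\QQ}_{1/2}$, and its gradient converges weakly. Thus $V_{xx}$ exists there and is H\"older continuous, with an exponent $\alpha$ and a norm that depend only on the data. The limit $\om$ solves the equation with
\[
a=u^*\cdot Au^*/\nu_0^2,\qquad f=(R_0/\nu_0)(\om B\cdot u^*+\Phi_\xi-r_0q_0).
\]
By \eqref{slow} and \eqref{stab}, $|u^*-u_0|\le C\nu_0\tau^\alpha$ on $\CC_{\tau R_0}$ for $\tau\le1/2$. With \eqref{Phi}, this verifies the hypothesis of Lemma \ref{lin}(ii) on $\QQ_{1/2}$, for
\[
a^\circ=u_0\cdot A_0u_0/\nu_0^2,\qquad f^\circ=(R_0/\nu_0)\,\om_0B_0\cdot u_0 .
\]
For $s>S$ we now take $a=a^\circ$ and $f=f^\circ$, which does not affect the equation. We obtain \eqref{c1a}. It implies \eqref{c01} for $R\le R_0/2$. For larger $R$, use $c_1\le\om\le c_2$. \qed

From now on $\Pi_z=\Pi_z^{u^*(z)}$. For an argument $(s,\zeta,y)$ we write $R=\sqrt s+|\zeta|+|y|$.

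\begin{cor}\label{lip}
At the point $\Pi_{z_0}(s,\zeta,y)$,
\begin{equation}\label{along}
\nu_0|\om-\om_0|+|u^*-u_0|\le KRe^{CR}.
\end{equation}
For all $z,z'$,
\begin{equation}\label{half}
\nu(z)|\om(z)-\om(z')|+|u^*(z)-u^*(z')|\le K\operatorname{dist}(z,z')^{1/2}.
\end{equation}
\end{cor}

\para{Proof.} By \eqref{stab} and \eqref{growth}, it suffices to bound the terms containing $\om$. We may assume that $\nu_0$ and $\nu(z)$ are positive. At $\Pi_{z_0}(s,\zeta,y)$ we have $|\xi|\le C\nu_0R$. So \eqref{c01}, with $R_0=\min(1,\nu_0)/K$, gives \eqref{along}. It also gives
\begin{equation}\label{inx}
|\om(t,x+\xi,p)-\om(z)|\le K|\xi|/\nu(z)^2 .
\end{equation}
Put $\delta=\operatorname{dist}(z,z')$ and $\nu=\nu(z)$. The bound \eqref{half} is immediate if $\delta\ge1$ or $\nu\le K\sqrt\delta$. Otherwise $\nu(z')\ge\nu/2$. Compare $\om$ at each point with the difference quotient of $q$ of step $\e=\nu\sqrt\delta$. By \eqref{inx} and Lemma \ref{basic},
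\[
\nu|\om(z)-\om(z')|\le K(\e/\nu+\nu\delta/\e)=2K\sqrt\delta .
\]
This proves \eqref{half}. \qed

\subsection{The Error of One Step}
Let $\rho_0=\sqrt{u_0\cdot A_0u_0}$ and
\[
\varphi(s,\zeta,y)=V(\Pi_{z_0}(s,\zeta,y))=v(s,\ B_0\cdot u_0\,s+\rho_0\zeta,\ y).
\]
Let $\Delta$ be the Laplacian in $(\zeta,y)$. If $\rho_0>0$, then \eqref{slice} gives, almost everywhere,
\begin{equation}\label{heat}
\varphi_s+\hf\Delta\varphi=G-\mu\cdot F,
\end{equation}
where
\begin{equation}\label{muF}
\begin{gathered}
G=\ell((qB,\om A),u_0)-H(qB,\om A),\qquad F=(\nabla_pV,\ q,\ \om),\\
\mu=\big(k,\ \ rx-r_0x_0+(B-B_0)\cdot u_0,\ \ \hf u_0\cdot(A-A_0)u_0\big).
\end{gathered}
\end{equation}
If $\rho_0=0$, average \eqref{slice} over $0<\xi<\e$ and let $\e\to0$. By continuity of $H$, \eqref{heat} holds with $\om$ replaced by some function with values in $[c_1,c_2]$. In that case $u_0=0$, and the estimates below use no other property of $\om$.

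\begin{lem}\label{step}
For $0<h\le\min(1,S)$ and $u\in\U$, put
\[
\Psi^h_{z_0}(u)=EV(\Pi^u_{z_0}(h,\sqrt h\,\eta))-V(z_0).
\]
Then $|\Psi^h_{z_0}(u_0)|\le Kh^2$, and
\begin{equation}\label{gap}
\Psi^h_{z_0}(u)\ge\Psi^h_{z_0}(u_0)+ch|u-u_0|^2-Ch|\chi|^2 .
\end{equation}
Here $\chi=\chi^h_{z_0}$ is defined in \eqref{chi} and satisfies $|\chi|\le K\sqrt h$.
\end{lem}

\para{Proof.} By \eqref{stab} and \eqref{along}, $0\le G\le KR^2e^{CR}$. Each component of $\mu$ is linear in $(\zeta,y)$ up to $O(KR^2e^{CR})$, and the last one carries an additional factor $|u_0|$. The functions $\nabla_pV$, $q$, and $|u_0|\om$ differ from their values at the origin by $O(KRe^{CR})$. Hence the right side of \eqref{heat} is a linear function of $(\zeta,y)$ plus a remainder $f$ with
\[
|f|\le KR^2e^{CR}.
\]

Let $W$ be a planar Brownian motion independent of $\eta$. Apply Duhamel's formula to $\varphi$ at times $0$ and $h$. The terminal contributions cancel because $\varphi(S,\cdot)$ is quadratic, and the linear term has mean zero. Thus
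\begin{equation}\label{duh}
\Psi^h_{z_0}(u_0)=\int_0^hEf(s,W_s)\,ds+\int_h^S\big[Ef(s,W_s)-Ef(s,\sqrt h\,\eta+W_{s-h})\big]\,ds .
\end{equation}
For $s\le2h$ each expectation is $O(Kh)$. For $s>2h$, put $\psi(b)=Ef(s,b+W_{s-h})$. Differentiating the Gaussian kernel bounds the sixth derivatives of $\psi$ by $Ks^{-3}(s+|b|^2)e^{C|b|}$. Since $W_h$ and $\sqrt h\,\eta$ have the same moments up to order five,
\begin{equation}\label{tail}
|E\psi(W_h)-E\psi(\sqrt h\,\eta)|\le Kh^3/s^2 .
\end{equation}
Integration in $s$ proves the first claim.

Let $\bar q=Eq(\Pi_{z_0}(h,\sqrt h\,\eta))$. Let $\bar\om$ be the mean of $\om(\Pi_{z_0}(h,\zeta,\sqrt h\,\eta_2))$, with $\zeta$ independent and uniform on $[-\sqrt{3h},\sqrt{3h}]$. Define
\begin{equation}\label{chi}
\chi=(\bar q-q_0)B_0+(\bar\om-\om_0)A_0u_0 .
\end{equation}
Then $|\chi|\le K\sqrt h$ by Lemma \ref{basic} and \eqref{along}. The fundamental theorem of calculus gives $E[\eta_1q(\Pi_{z_0}(h,\sqrt h\,\eta))]=\sqrt h\,\rho_0\bar\om$. Put $\rho=\sqrt{u\cdot A_0u}$ and $\tilde u=u-u_0$. Strong convexity of $V$ in $x$ yields
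\[
\Psi^h_{z_0}(u)-\Psi^h_{z_0}(u_0)\ge h\big[\bar qB_0\cdot\tilde u+\bar\om\rho_0(\rho-\rho_0)+\hf c_1(\rho-\rho_0)^2\big].
\]
The number $b=\rho_0\rho-u_0\cdot A_0u$ is nonnegative, and
\[
\rho_0(\rho-\rho_0)=u_0\cdot A_0\tilde u+b,\qquad (\rho-\rho_0)^2=\tilde u\cdot A_0\tilde u-2b .
\]
Also $\bar\om\ge c_1$ and $(q_0B_0+\om_0A_0u_0)\cdot\tilde u\ge0$. The bracket is therefore at least $\chi\cdot\tilde u+\hf c_1a_*|\tilde u|^2$, which gives \eqref{gap}. \qed

\section{Convergence}\label{s:con}
Put $\e_h=h_2+h_1^2/h_2$. We start at time $0$. Other initial times follow by translation.

\begin{thm}\label{main}
Assume {\rm(H1)--(H3)}, $L\ge L_0$, and $h_1^2\le h_2\le1$. For every $(x,p)\in\R\times\PP$,
\[
|V^{h_1,h_2}(0,x,p)-V(0,x,p)|\le C(1+|x|)^C\,\e_h .
\]
Every optimal control of the chain satisfies
\begin{equation}\label{ctrl}
E\sum_{n<N}h_2|u_n-u^*(Z_n)|^2\le C(1+|x|)^C\,\e_h .
\end{equation}
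In particular, the value error is $O(h_2)$ when $h_1\le h_2$.
\end{thm}

\para{Proof.} Rounding is unbiased. By Lemma \ref{basic}(c), it changes the conditional expectation of $V$ by at most $Kh_1^2$ in each step. The cost of a control for the chain is $J^h(u)=EV(Z_N)$. Telescoping and \eqref{mom} give
\begin{equation}\label{tel}
J^h(u)-V(Z_0)=E\sum_{n<N}\Psi^{h_2}_{Z_n}(u_n)+O(Kh_1^2/h_2),
\end{equation}
uniformly over controls. By Lemma \ref{step} and \eqref{mom}, every control satisfies
\[
J^h(u)-V(Z_0)\ge cE\sum_{n<N}h_2|u_n-u^*(Z_n)|^2-K\e_h .
\]
The feedback $u^*$ is admissible by \eqref{growth}, and its cost is at most $V(Z_0)+K\e_h$. Both assertions follow. \qed

Write $V_\lambda$ and $V^{h_1,h_2}_\lambda$ for the values at a fixed initial point, as functions of $\lambda$.

\begin{cor}
Assume {\rm(H1)--(H3)}. Let $\kappa$ be interior to the set of attainable means $Ex(T)$. For fixed sufficiently large $L$,
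\[
\sup_\lambda V_\lambda^{h_1,h_2}=\inf\{\operatorname{Var}x(T):Ex(T)=\kappa\}+O(\e_h)\qquad\text{as }\e_h\to0 .
\]
\end{cor}

\para{Proof.} We have $V_\lambda=\inf_u\{E(x(T)-\kappa)^2+2\lambda(Ex(T)-\kappa)\}$. The infimum of $E(x(T)-\kappa)^2$ at a given mean is a convex function of that mean, finite near $\kappa$. It has a subgradient at $\kappa$, so the constrained infimum equals $\sup_\lambda V_\lambda$.

There are controls with means on both sides of $\kappa$, so $V_{\pm\lambda_1}\le-2$ for some $\lambda_1>0$. Choose $L$ so that Theorem \ref{main} applies for all $|\lambda|\le\lambda_1$. For small $\e_h$, both $V_\lambda$ and $V_\lambda^{h_1,h_2}$ are negative at $\pm\lambda_1$. Both are concave in $\lambda$ and nonnegative at $0$. Their suprema are thus attained in $[-\lambda_1,\lambda_1]$, where the theorem holds uniformly. \qed

The expansion requires two more lemmas. Let $Z^*(t)=(t,x(t),p(t))$ be the optimally controlled process.

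\begin{lem}\label{weak}
The optimal control of \eqref{val} is $u^*(Z^*(t))$. Let the chain use either an optimal control or the feedback $u^*$. As $\e_h\to0$, its piecewise constant interpolation converges weakly to $Z^*$.
\end{lem}

\para{Proof.} Local consistency and \eqref{mom} give tightness with continuous limits, as in \cite{KD}. The function $u^*$ is continuous by \eqref{half} and has linear growth. By \eqref{ctrl}, every limit solves the martingale problem for \eqref{sys} with feedback $u^*$. It is therefore a weak solution, on an extended probability space if necessary. By the proof of Theorem \ref{main} and uniform integrability, its cost is $V$. Lemma \ref{basic}(a) identifies its control as the unique optimal one. \qed

Let $\psi$ be continuous on a relatively open subset of $[0,T)\times\R\times\PP$. Call $\psi$ {\it differentiable along the noise} if, locally uniformly in $z$,
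\begin{equation}\label{D}
\psi(\Pi_z(s,\zeta,y))=\psi(z)+D\psi(z)\cdot(\zeta,y)+o(R)\qquad\text{as }R\to0 .
\end{equation}
Then $D\psi$ is continuous, being a locally uniform limit of continuous difference quotients. The chain rule holds for $D$. The coordinates $t,x,p$ and the coefficients $r,B,A$ have this property.

\begin{lem}\label{diff}
The components of $\nabla V$ are differentiable along the noise, and so is $\om$ on $\{\nu>0\}$. Let $\psi$ be a smooth function of $(B,A,\nabla V)$, or of $(B,A,\nabla V,\om)$ on $\{\nu>0\}$. If $Z^*(t)=z$ lies in the domain of $\psi$, then
\[
\delta^{-1/2}\big[\psi(Z^*(t+\delta))-\psi(z)\big]\Rightarrow \mathcal N(0,|D\psi(z)|^2)\qquad\text{as }\delta\to0 .
\]
\end{lem}

\para{Proof.} For $\om$, differentiability follows from \eqref{c1a} and \eqref{half}.

Start at $z$ and put $u_0=u^*(z)$. Let $W^1$ be the increment of $w_1$ in the direction of $\sigma^\top u_0$, or in any fixed direction if $u_0=0$. Let $W^2$ be the increment of $w_2$, and put
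\[
X(\delta)=\sup_{\tau\le\delta}\|Z^*(t+\tau)-\Pi_z(\tau,W_\tau)\|_{L^2}.
\]
The filter part of this difference is $O(\delta^{3/2})$ by \eqref{pP}. Corollary \ref{lip} gives
\[
E|u^*(Z^*(t+\tau))-u_0|^2\le K(X(\tau)+\tau).
\]
The state equation now yields $X(\delta)^2\le K\delta(X(\delta)+\delta)$, and hence
\begin{equation}\label{track}
X(\delta)\le K\delta .
\end{equation}

Suppose $p$ is in the relative interior of $\PP$. Freeze the optimal control process and vary the initial point $(x,p)$. The expected change of $V$ over time $\delta$ is nonnegative, and it vanishes at $z$. Differentiation gives
\[
\nabla V(z)=E[\nabla V(Z^*(t+\delta))J_\delta],
\]
where $J_\delta$ is the derivative of the state with respect to $(x,p)$. The variational equation gives $|EJ_\delta-I|\le K\delta$ and $\|J_\delta-I\|_{L^2}\le K\sqrt\delta$. Also $\|\nabla V(Z^*(t+\delta))-\nabla V(z)\|_{L^2}\le K\sqrt\delta$. Together with \eqref{track}, these imply
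\begin{equation}\label{mean}
|E\nabla V(\Pi_z(\delta,W_\delta))-\nabla V(z)|\le K\delta .
\end{equation}
By continuity this holds on the boundary of $\PP$ too.

Let $\tau^2\le\min(1,T-t)$ and $(s,\zeta,y)\in\QQ_\tau$. Put $z'=\Pi_z(s,\zeta,y)$ and $\delta=\tau^2-s$. By \eqref{along} and the last identity in \eqref{P},
\[
\|\Pi_{z'}(\delta,W_\delta)-\Pi_z(\tau^2,(\zeta,y)+W_\delta)\|_{L^2}\le K\tau^2 .
\]
Apply \eqref{mean} at $z'$. On $\QQ_\tau$, the function $\nabla V\circ\Pi_z$ is then within $K\tau^2$ of
\[
E\nabla V(\Pi_z(\tau^2,(\zeta,y)+W_{\tau^2-s})),
\]
which solves the backward heat equation. Let $Y(\tau)$ be the uniform distance on $\QQ_\tau$ from $\nabla V\circ\Pi_z$ to the affine functions of $(\zeta,y)$. Interior estimates for the heat equation give $Y(b\tau)\le Cb^2Y(\tau)+K\tau^2$ for $0<b\le1/2$. Iterating with a small fixed $b$ gives $Y(\tau)=O(\tau^{3/2})$, locally uniformly in $z$. The approximating affine functions converge, and \eqref{D} follows for $\nabla V$.

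Finally, $\psi(Z^*(t+\delta))-\psi(\Pi_z(\delta,W_\delta))=O(\delta^{3/4})$ in probability. For the dependence on $\om$, use \eqref{inx} and \eqref{track} in $x$, and \eqref{half} and \eqref{pP} in $p$. The last assertion now follows from \eqref{D}. \qed

We add one condition.
\begin{itemize}
\item[(H4)] $\U$ is a polyhedron, and $r(\cdot,i)$, $B(\cdot,i)$, $\sigma(\cdot,i)$ are $C^1$.
\end{itemize}
Boxes, orthants, $\R^d$, and all closed intervals when $d=1$ are polyhedra. For a nonempty face $\FF$ of $\U$, let $\uu_\FF(\theta)$ minimize $\ell(\theta,\cdot)$ on the affine hull of $\FF$. These finitely many functions are smooth, and at each $\theta$ one of them equals $\uu(\theta)$. Put $u_\FF(z)=\uu_\FF(qB,\om A)$ and $\hat u_\FF(z)=\uu_\FF(qB,2A)$. Call a point $z$ with $t<T$ {\it regular} in either of two cases:
\begin{itemize}
\item[(R1)] $\nu(z)>0$, and $Du_\FF(z)$ is the same for all faces with $u_\FF(z)=u^*(z)$. Denote this common value by $Du^*(z)$.
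\item[(R2)] $\nu(z)=0$, and $D\hat u_\FF(z)=0$ for all faces with $\hat u_\FF(z)=0$. Here set $Du^*(z)=0$ and $D\om(z)=0$.
\end{itemize}
At a regular point define
\begin{equation}\label{dens}
e(z)=\tfrac14\,\om\,|\sigma^\top Du^*|^2-\hf\sum_i\Big[F_i\,(\partial_s+\hf\Delta)\mu_i+DF_i\cdot\nabla_{\zeta,y}\mu_i\Big].
\end{equation}
The norm is the Frobenius norm. The vectors $\mu$ and $F$ are those of \eqref{muF} with base point $z$, and the derivatives of $\mu$ are taken at the origin. The first term is the price of holding the control fixed during a step. The sum comes from discretizing the dynamics.

\begin{thm}\label{exp}
Assume {\rm(H1)--(H4)} and $L\ge L_0$, and fix any $(x,p)\in\R\times\PP$. Then $Z^*(t)$ is regular $dt\times dP$-almost everywhere. As $h_2\to0$ and $h_1/h_2\to0$,
\[
V^{h_1,h_2}(0,x,p)=V(0,x,p)+h_2\,\mathcal E+o(h_2),\qquad \mathcal E=E\int_0^Te(Z^*(t))\,dt .
\]
Consequently
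\[
2V^{h_1,h_2/2}(0,x,p)-V^{h_1,h_2}(0,x,p)=V(0,x,p)+o(h_2).
\]
Moreover, the left side of \eqref{ctrl} is $o(h_2)$.
\end{thm}

\para{Proof.} {\it Step 1: almost all times are regular.} Let $\psi$ be a component of some $\hat u_\FF$, or a component of some $u_\FF-u_{\FF'}$ on $\{\nu>0\}$. Let $I_t$ be the indicator that $Z^*(t)$ is a zero of $\psi$. Continuity of translations in $L^1$ gives
\[
E\int_0^{T-\delta}I_t(1-I_{t+\delta})\,dt\to0 .
\]
By dynamic programming and uniqueness, the process after time $t$ is conditionally the optimal process from $Z^*(t)$. If $I_t=1$ and $D\psi(Z^*(t))\ne0$, Lemma \ref{diff} therefore gives $E_tI_{t+\delta}\to0$. By Fatou's lemma, this case has $dt\times dP$-measure zero. There are finitely many functions $\psi$, so the first assertion follows.

{\it Step 2: behavior near a regular point.} Let $z$ be regular, $z_j\to z$, and $\delta_j\to0$. A subscript $j$ marks values at $z_j$, and $u_j=u^*(z_j)$. Evaluate the functions in \eqref{muF} along $\Pi_{z_j}$, with base point $z_j$. We claim that, uniformly for bounded $R/\sqrt{\delta_j}$,
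\begin{equation}\label{blow}
\begin{aligned}
|u_j|(\om-\om_j)&=|u^*(z)|\,D\om(z)\cdot(\zeta,y)+o(\sqrt{\delta_j}),\\
G&=\hf\om(z)\,|\sigma^\top Du^*(z)(\zeta,y)|^2+o(\delta_j).
\end{aligned}
\end{equation}

In case (R1), the first line follows from Lemma \ref{diff}. Put $\theta=(qB,\om A)$ and $\theta^\tau=\theta_j+\tau(\theta-\theta_j)$ for $0\le\tau\le1$. The same lemma gives $\theta-\theta_j=D\theta(z)(\zeta,y)+o(\sqrt{\delta_j})$. The curve $\uu(\theta^\tau)$ is Lipschitz. For large $j$ it agrees, at each $\tau$, with $\uu_\FF(\theta^\tau)$ for a face with $u_\FF(z)=u^*(z)$. At almost every $\tau$ its derivative is that of one of these curves. Writing $b=Du^*(z)(\zeta,y)$, we get from (R1)
\[
\uu(\theta^\tau)-u_j=\tau b+o(\sqrt{\delta_j}).
\]
Let $\theta-\theta_j=(\beta,M)$. The formula for the derivative of $H$ gives
\[
G=\int_0^1\big[\ell(\theta-\theta_j,u_j)-\ell(\theta-\theta_j,\uu(\theta^\tau))\big]\,d\tau=-\hf(\beta+Mu_j)\cdot b+o(\delta_j).
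\]
The vector $b$ is parallel to each of the faces just used. Differentiating the stationarity condition on one of them gives $(\beta+Mu_j+\om(z)Ab)\cdot b=o(\delta_j)$. This proves the second line.

In case (R2), $0\in\U$, and $\U$ agrees near $0$ with a convex cone. By \eqref{growth}, all the minimizers $\uu(qB,aA)$ are small near $z$. They therefore minimize over this cone, and homogeneity gives
\begin{equation}\label{cone}
\uu(qB,aA)=(2/a)\,\hat u\qquad\text{near }z,\quad c_1\le a\le c_2 .
\end{equation}
Fix $\e>0$. Apply the preceding argument about faces to $\theta=(qB,2A)$, using (R2). It gives $|\hat u-\hat u_j|\le\e R$ along $\Pi_{z_j}$, for large $j$ and all $R$ below a positive number independent of $j$.

Suppose $\nu_j>0$. A point of the cylinder $\CC_R$ based at $z_j$ differs from $\Pi_{z_j}(s,0,y)$ by at most $C\nu_jR$, and only in $x$. Since $\hat u$ is Lipschitz in $x$ and $\nu_j\to0$, we get $|\hat u-\hat u_j|\le C\e R$ on these cylinders, for small $R$ and large $j$. By \eqref{cone}, Lemma \ref{key} applies for large $j$ with $R_0=c\nu_j/\e$. Then \eqref{c01} gives
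\[
\nu_j|\om-\om_j|\le C\e R\quad\text{along }\Pi_{z_j}.
\]
This is trivially true if $\nu_j=0$. Now \eqref{cone} gives $|\uu(qB,\om A)-u_j|\le C\e R$, and the second inequality in \eqref{stab} gives $G\le K\e R^2$. Since $\e$ is arbitrary, \eqref{blow} holds in this case too.

{\it Step 3: the limit of the local error.} By (H4), $\mu$ has a Taylor expansion of order one in $s$ and two in $(\zeta,y)$, locally uniformly in the base point and with continuous coefficients. Let $f_j$ be the remainder $f$ in the proof of Lemma \ref{step}, for the base point $z_j$. By \eqref{blow} and Lemma \ref{diff},
\[
\delta_j^{-1}f_j(\delta_js,\sqrt{\delta_j}\,\zeta,\sqrt{\delta_j}\,y)\to f_\infty(s,\zeta,y)\quad\text{in }L^\infty_{\rm loc}.
\]
The limit is a multiple of $s$ plus a quadratic form in $(\zeta,y)$, and $\hf(\partial_s+\hf\Delta)f_\infty=e(z)$.

Rescale time by $\delta_j$ in \eqref{duh}. By \eqref{tail}, the rescaled integrands are bounded by $K\min(1,s^{-2})$, so dominated convergence applies. The second integrand vanishes for $f_\infty$. The first integral becomes $\int_0^1Ef_\infty(s,W_s)\,ds=e(z)$. In \eqref{chi}, the linear parts of $q$ and $|u_j|\om$ average to zero. We have shown that
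\begin{equation}\label{local}
\delta_j^{-2}\,\Psi^{\delta_j}_{z_j}(u^*(z_j))\to e(z),\qquad \delta_j^{-1}|\chi^{\delta_j}_{z_j}|^2\to0 .
\end{equation}

{\it Step 4: summation.} Consider either chain in Lemma \ref{weak}. By Skorohod's representation we may assume that its interpolation converges uniformly to $Z^*$, almost surely. By Step 1, \eqref{local} then applies at almost every time. Both quantities in \eqref{local} are bounded by $K$, so \eqref{mom} gives uniform integrability. Hence
\[
E\sum_{n<N}\Psi^{h_2}_{Z_n}(u^*(Z_n))=h_2\mathcal E+o(h_2),\qquad E\sum_{n<N}h_2|\chi^{h_2}_{Z_n}|^2=o(h_2).
\]
The rounding term in \eqref{tel} is $o(h_2)$. For the chain with feedback $u^*$, \eqref{tel} gives $V^{h_1,h_2}-V\le h_2\mathcal E+o(h_2)$. For an optimal chain, \eqref{tel} and \eqref{gap} give
\[
V^{h_1,h_2}-V\ge h_2\mathcal E+cE\sum_{n<N}h_2|u_n-u^*(Z_n)|^2+o(h_2).
\]
The remaining assertions follow. \qed

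\section{Examples}\label{s:ex}
\subsection{Two Exact Computations}
In both examples $d=1$, $r=0$, $\sigma=1$, and $\lambda=\kappa=0$. The coefficients do not depend on the regime.

\begin{exm}\rm
Let $B=1$ and $\U=[0,\infty)$, the constraint studied in \cite{LZL}. Then $V=x^2$ for $x\ge0$ and $V=e^{t-T}x^2$ for $x<0$, so $V$ is not twice differentiable. For $x<0$ we have $u^*=-x$, and \eqref{dens} gives $e=V/2$. Since $V(Z^*(t))$ is a martingale,
\[
\mathcal E=\hf Te^{-T}x^2>0 .
\]
The term $h_2$ in Theorem \ref{main} is therefore sharp. This agrees with a direct bound. Because $(x+uh_2)^2+u^2h_2\ge x^2/(1+h_2)$, for every mesh we have
\[
V^{h_1,h_2}(0,x,p)\ge(1+h_2)^{-N}x^2=e^{-T}x^2\big(1+\hf Th_2+O(h_2^2)\big).
\]
\end{exm}

\begin{exm}\rm
Let $\U=\{1\}$ and $x=0$. First take $B=0$, and let $\sqrt{3h_2}/h_1$ be an integer plus $1/2$. Rounding adds variance $h_1^2/4$ whenever $\eta_1\ne0$. The error is exactly $Th_1^2/(12h_2)$, so the second term in Theorem \ref{main} is also sharp.

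Now take $B=1$ and use the upwind transition probabilities of \cite{YYZ}. Each step has mean $h_2$ and variance $h_2+h_1h_2-h_2^2$, so the error is $T(h_1-h_2)$. The probabilities are nonnegative only if $h_2\le h_1^2$. To reach accuracy $\e$, that chain needs a mesh of order $\e$ and at least order $\e^{-2}$ time steps. With a mesh of the same order, the chain of Section \ref{s:sch} needs order $\e^{-1}$ steps.
\end{exm}

\subsection{Further Remarks}
Convexity of $\U$ and condition (H2) give the bounds on $V_{xx}$, the Lipschitz continuity of $\nabla V$, and the stability estimate \eqref{stab}. Our proofs do not cover nonconvex control sets or singular volatility matrices. Polyhedrality is used only to identify the limit of the local error. We do not know whether the expansion holds for all closed convex sets, and we have not obtained a rate for its remainder.

\end{document}
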